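\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ov}{\overline}
\newcommand{\vt}{\vartheta}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}

\title{Deconvolution with Multiple Reflections:\\ Exact Recovery of Layered Media from Band-Limited Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spike deconvolution is the linearization of the inverse problem for the wave equation in a layered medium. We solve the nonlinear problem, with all multiple reflections, for any number of layers of unknown thickness and any fixed bound on the contrasts. The data are the reflection response on one frequency band, which need not contain low frequencies. Let $N$ bound the depth, the frequencies and the reciprocal of the energy transmitted in the band. If bandwidth times minimum layer thickness exceeds $C\log\log N$, then an explicit iteration started from the empty medium converges geometrically to the true medium. It amplifies noise by at most $N^C$, and a power of $N$ is unavoidable. We also prove a sampling theorem for nonuniform samples of a seismogram with a Gaussian or Ricker pulse.
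\end{abstract}

\section{Introduction}

The goal of reflection seismology is to determine a stack of layers from the echo of a short pulse. At normal incidence, a lossless layered medium is a finite list of interfaces $(t_j,r_j)$. Here $t_1<\dots<t_k$ are depths, measured in two-way travel time, and the $r_j$ are reflection coefficients with $|r_j|<1$. The wave equation gives the Laplace transform of the impulse response as
\begin{equation}\label{eq:R}
R(p)=e^{-pt_1}f_{r_1}\Big(e^{-p(t_2-t_1)}f_{r_2}\big(\cdots e^{-p(t_k-t_{k-1})}f_{r_k}(0)\big)\Big),\qquad f_r(z):=\frac{r+z}{1+\bar rz},
\end{equation}
see \cite{BB,BGHLZ}. The $r_j$ are real in acoustics, but we allow complex values. A pulse $K$ with transform $\widehat K(p):=\int K(t)e^{-pt}dt$ produces the trace
\begin{equation}\label{eq:trace}
\mathsf y(t):=\frac1{2\pi}\int \widehat K(i\omega)R(i\omega)e^{i\omega t}\,d\omega .
\end{equation}
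The pulse has usable energy only in a band, and in practice this band omits the low frequencies.

To first order in the coefficients, $R(p)\approx\sum_j r_je^{-pt_j}$, and the trace is the convolution of $K$ with the spike train $\sum_j r_j\delta_{t_j}$. Bernstein and Fernandez-Granda \cite{BF} proved a sampling theorem for this linear model: for Gaussian and Ricker pulses, separated spikes are recovered exactly and robustly from nonuniform samples.

The linear model leaves out transmission losses and multiple reflections. In a long stack these effects dominate, even when each interface is weak \cite{OA}. The true impulse response is an infinite spike train, in general with no minimum separation, and its multiples can be much stronger than the primary arrivals. Fitting \eqref{eq:R} directly is a nonconvex problem, notorious for false minima when neither low frequencies nor a good starting model are available \cite{VO}.

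We show that the separation of the \emph{interfaces} is enough. An explicit iteration with no starting model recovers the medium from a band almost as narrow as the one needed in the linear model. The scattering need not be weak. Its strength enters only through the fraction of energy that crosses the medium, which can be read from the data. The main tools are an exact identity that compares two arbitrary media at a given depth, and an error profile that the iteration contracts globally.

Section~\ref{sec:main} states the results and discusses earlier work. Section~\ref{sec:proof} proves exact and robust recovery, and Section~\ref{sec:sampling} proves the sampling theorem. Section~\ref{sec:concl} lists open problems. Auxiliary proofs are in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Conditions on the Medium and the Frequency Band}

Fix any $\rho\in(0,1)$, and let $I$ be a compact interval of frequencies.

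\begin{definition}[Minimum Separation]
A medium is admissible with minimum separation $\Delta$ and depth $H$ if $\Delta\le t_j\le H$, $t_{j+1}-t_j\ge\Delta$ and $|r_j|\le\rho$ for all $j$.
\end{definition}

Some lower bound on $|I|\Delta$ is needed, because below a constant threshold even the linear problem is exponentially ill conditioned \cite{CF,Moitra}. The nonlinear problem has a second obstruction: layers that the wave does not reach cannot be seen.

\begin{definition}[Opacity]
The opacity of a medium on $I$ is $\Gamma:=\max_{\omega\in I}(1-|R(i\omega)|^2)^{-1}$, the reciprocal of the smallest transmitted fraction of energy.
\end{definition}

Throughout, $N\ge16$ is any number such that
\begin{equation}\label{eq:N}
\Gamma\le N,\qquad H/\Delta\le N,\qquad \Delta\max_{\omega\in I}|\omega|\le N .
\end{equation}

\begin{definition}[Error]
An estimate has error at most $\epsilon$ if some of its interfaces $(t',r')$ can be paired one-to-one with true interfaces $(t,r)$ so that each pair satisfies $|r-r'|+|r|\,|t-t'|/\Delta\le\epsilon$, and every unpaired interface of either medium has a coefficient of modulus at most $\epsilon$.
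\end{definition}

\subsection{The Algorithm}\label{sec:alg}

Choose the unit of time so that $\Delta=1$, and let $\omega_0$ be the center of $I$. By \eqref{eq:R}, $R(p+i\omega_0)$ is the response of the medium with coefficients $r_je^{-i\omega_0t_j}$. We recover that medium and undo the modulation at the end. We may therefore take $I=[-2\Omega,2\Omega]$.

For $t_j\le x<t_{j+1}$, the transfer matrix down to depth $x$ is
\[
G_x:=P(t_1)J(r_1)P(t_2-t_1)\cdots J(r_j)P(x-t_j),
\]
with the obvious modifications above the first and below the last interface, where
\[
P(s):=\begin{bmatrix}e^{-ps/2}&0\\0&e^{ps/2}\end{bmatrix},\qquad
J(r):=\frac1{\sqrt{1-|r|^2}}\begin{bmatrix}1&r\\ \bar r&1\end{bmatrix}.
\]
Write the second row of $G_x$ as $(-B_x,A_x)$. Let $D_x$ be the response of the interfaces below $x$, with depths measured from $x$, and put
\[
U_x:=B_x/A_x,\qquad F_x:=\frac{D_x}{1-U_xD_x}.
\]
Thus $U_x$ and $D_x$ are the reflections seen from $x$ looking up and looking down. A prime always marks a quantity computed from the current estimate.

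Let $\delta:=1/200$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-3\delta,3\delta]$ and vanishes outside $[-4\delta,4\delta]$. For a constant $M$ depending only on $\rho$, define the window
\[
W(p):=\exp\big(-e^{-M}\cos(p/M)\big).
\]
The input is $Y(\omega)=R(i\omega)+z(\omega)$, where $z$ is noise. The first estimate has no interfaces. One iteration applies the first two steps below at every $y\in\delta\mathbb Z\cap[1,H]$, and then applies the third.

\begin{enumerate}
\item \emph{Move the residual down.} Choose $x\in[y-0.52,y-0.5]$ at distance at least $2\delta$ from all estimated interfaces. With $Z:=Y-R'$, form $\mathcal I:=(A_x')^2Z+\ov{(B_x')^2Z}$ on $p=i\omega$.
\item \emph{Filter.} For $l=0,1$ let $q_l(p):=\int (t-y)^l\chi(t-y)e^{p(t-x)}dt$, and compute
\begin{equation}\label{eq:m}
m_l(y):=\frac1{2\pi}\int_{\mathbb R}(q_lF_x')(1+i\omega)\,d\omega+\frac1{2\pi}\int_{-\Omega}^{\Omega}(q_lW)(i\omega)\,\mathcal I(\omega)\,d\omega .
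\end{equation}
\item \emph{Pick.} Call $y$ a candidate if $m_0(y)\ne0$ and $d(y):=\re(m_1(y)/m_0(y))$ satisfies $|d(y)|\le2\delta$. Keep a candidate if it has the largest $|m_0|$ among the candidates within $10\delta$ of it, breaking ties in favor of smaller $y$. Each kept $y$ gives an interface of the new estimate at $y+d(y)$. Its coefficient is the projection of $m_0(y)$ onto the disk of radius $\rho$.
\end{enumerate}
Every estimate has separation greater than $6\delta$, so the choice in Step 1 is possible.

\subsection{Exact Recovery and Robustness to Noise}

We measure noise by $\|z\|:=(\Delta\int_I|z|^2d\omega)^{1/2}$. It may be adversarial.

\begin{theorem}[Proof in Section~\ref{sec:proof}]\label{thm:main}
For every $\rho<1$ there are constants $M$ and $C$ with the following property. If a medium is admissible, \eqref{eq:N} holds and
\begin{equation}\label{eq:band}
|I|\,\Delta\ge C\log\log N,
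\end{equation}
then the $n$th estimate has error at most
\[
N^C\big(2^{CH/\Delta-n}+\|z\|\big).
\]
In particular, for noiseless data the estimates converge to the true medium.
\end{theorem}

Every admissible medium has $\Gamma\le e^{CH/\Delta}$. For frequencies up to a power of $H/\Delta$, a bandwidth logarithmic in the depth therefore gives global convergence with no assumption on the opacity. Typical media are far more transparent than this bound suggests.

\begin{proposition}[Proof in Appendix~\ref{app:random}]\label{prop:random}
Fix the depths and the moduli $|r_j|$ of a real admissible medium, and choose the signs independently and uniformly. With probability at least $1-\theta$,
\[
\Gamma\le\theta^{-1}\big(16+H/\Delta+\Delta\max\nolimits_I|\omega|\big)^C\exp\Big(C\sum\nolimits_jr_j^2\Big).
\]
\end{proposition}

For example, take $k\asymp H/\Delta$ interfaces with $\sum r_j^2=\log k$. The direct wave then keeps at most a fraction $1/k$ of its energy, so the linear model is of no use. The noise amplification in Theorem~\ref{thm:main} is nevertheless polynomial in $k$.

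The polynomial dependence on the opacity cannot be removed by any method.

\begin{proposition}[Proof in Appendix~\ref{app:random}]\label{prop:lower}
There is $c=c(\rho)>0$ such that, for each $k\ge1$ and each band $I\subset[1/\Delta,\infty)$, there are two real admissible media of depth $2(k+1)\Delta$ and opacity at most $e^{k/c}$ with the following properties. They differ only in their last coefficient, which is $\rho$ for one and $-\rho$ for the other. Their responses differ in norm by at most $2(|I|\Delta)^{1/2}e^{-ck}$.
\end{proposition}

\subsection{Sampling Theorem}

We now turn to the measurements of \cite{BF}, with the trace generated by the wave equation. Let $K(t)$ be the Gaussian $e^{-t^2/2\sigma^2}$ or the Ricker wavelet $(1-t^2/\sigma^2)e^{-t^2/2\sigma^2}$. The data are $\mathsf y(s_i)+z_i$, with $|z_i|\le\zeta$. At each iteration we subtract the samples predicted by the estimate and interpolate the differences by a piecewise polynomial $g$, specified in Section~\ref{sec:sampling}. Step 1 then uses $Z:=\widehat g/\widehat K$.

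\begin{theorem}[Proof in Section~\ref{sec:sampling}]\label{thm:sampling}
For every $\rho<1$ and every value of $\sigma/\Delta$ there is a constant $C$ with the following property. Let the medium be admissible, and let \eqref{eq:N} and \eqref{eq:band} hold for a band $I\subset[1/\Delta,\sqrt{\log N}/\Delta]$. Put
\[
L:=C(H+\Delta\log N),\qquad h:=\frac{\Delta}{C\sqrt{\log N}} .
\]
If every subinterval of $[-L,L]$ of length $h$ contains a sample, then the $n$th estimate has error at most $N^C(2^{CH/\Delta-n}+\zeta)$.
\end{theorem}

Thus $O((H/\Delta+\log N)\sqrt{\log N})$ nonuniform samples give exact recovery, while the medium can have about $2H/\Delta$ real parameters. The layers may be much thinner than the pulse, at the cost of a larger $C$.

\subsection{Related Work}

Recovery of separated spikes from band-limited linear measurements is studied in \cite{CF,Moitra}, and recovery from samples of a convolution in \cite{BF}. In the linear model, \cite{BF} needs fewer samples than Theorem~\ref{thm:sampling} and has explicit constants. Point scatterers with multiple scattering are considered in \cite{APS}, where the guarantees treat the nonlinearity as an error in the linear model.

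Santosa and Symes \cite{SS} studied the reconstruction of blocky impedance profiles from band-limited seismograms by $L^1$-penalized optimization. The closest rigorous result that we know is due to Bugarija, Gibson, Hu, Li and Zhao \cite{BGHLZ}. They prove that any frequency interval determines a piecewise constant medium. Their algorithm is exact when the interfaces are equally spaced in travel time and the band is wide enough. Gibson \cite{Gi} treats unequal layers, starting from the exact arrival times and amplitudes. Theorem~\ref{thm:main} allows unknown unequal layers and a finite band together, and provides global convergence and polynomial stability.

When all frequencies are available, the problem is solved by layer stripping \cite{BB,SWG}, and \eqref{eq:R} is a nonlinear Fourier transform \cite{TT}. Bessonov and Gubkin \cite{BG1,BG2} prove uniform stability estimates in that setting, with exponential weights in depth and constants controlled by $\sum|r_j|^2$ or its continuous analog. The same sum governs the accumulation of errors in our proof. For stability of smooth profiles and for continuation in frequency, see \cite{BT,RL}.

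Our algorithm borrows from two sources. The functions $A_x$ and $B_x$ are the focusing functions of Marchenko imaging \cite{SWBS}, whose behavior under band limitation is examined in \cite{EDV}. Pairing a residual with their squares is a form of the squared-eigenfunction expansion \cite{Kaup}. Lemma~\ref{lem:identity} is an exact version of this pairing for two different media.

\section{Proof of Exact and Robust Recovery (Theorem~\ref{thm:main})}\label{sec:proof}

We use the normalization of Section~\ref{sec:alg}. Constants $C$ depend only on $\rho$ and may change from line to line. We choose a large $\beta$ depending only on $\rho$, and set
\[
M:=e^{\beta/10},\qquad \Lambda:=N^{\beta^2},\qquad \cR:=\{p:\ 0\le\re p\le M,\ |\im p|\le\Omega\}.
\]
We then assume $\Omega\ge C_*\log\log N$, with $C_*$ large in terms of $\beta$. In particular $\Omega\ge M^2$. The symbol $o(1)$ denotes a quantity that tends to zero as $\beta\to\infty$, uniformly in everything else.

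\subsection{The Imaging Identity}

Moving down a distance $s$ within a layer multiplies $U$ by $e^{-ps}$. Crossing an interface replaces $U$ by $f_{-\bar r}(U)$. Moreover,
\begin{equation}\label{eq:A}
A_x=e^{px/2}\prod_{t_j\le x}\frac{1-r_jU_{t_j-}}{\sqrt{1-|r_j|^2}} .
\end{equation}
Hence on $\re p\ge0$ the functions $U_x$ and $D_x$ are analytic with modulus less than one, and $A_x\neq0$. Separation gives $|U_xD_x|\le e^{-\re p}$ and $|U'_xD'_x|\le e^{-6\delta\re p}$.

On the imaginary axis the first row of $G_x$ is $(\bar A_x,-\bar B_x)$, and $R$ is the image of $D_x$ under the M\"obius map $G_x$. Dropping the subscript, we have there
\begin{equation}\label{eq:flux}
|A|^2-|B|^2=1,\qquad R=-\frac{\bar B}{A}+\frac{F}{A^2},\qquad 1-|R|^2=\frac{1-|D|^2}{|A-BD|^2}.
\end{equation}

\begin{lemma}\label{lem:identity}
For any two media and any depth, put $\vt:=A'/A$ and $S:=\ov{B'}A-\bar BA'$. On the imaginary axis,
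\[
(A')^2(R-R')+\ov{(B')^2(R-R')}=X_1+\ov{X_2}+X_3+\ov{X_4}+Q,
\]
where
\begin{align*}
X_1&:=F-F', & X_2&:=U'-U+(U')^2X_1,\\
X_3&:=(\vt^2-1)F, & X_4&:=(\vt-1)U'+(1-\vt^{-1})U+(U')^2X_3,
\end{align*}
and $Q:=(\vt-1)S+\ov{U'(\vt U'-U)S}$.
\end{lemma}

\begin{proof}
By \eqref{eq:flux}, $(A')^2(R-R')=\vt S+X_1+X_3$. Multiplying by $(U')^2$ gives $(B')^2(R-R')$. The first identity in \eqref{eq:flux}, applied to both media, gives
\[
UU'S=B\Big(\ov{A'}-\frac1{A'}\Big)-B'\Big(\bar A-\frac1A\Big)=-\bar S+\vt U'-\vt^{-1}U .
\]
Therefore $\vt S+\ov{\vt(U')^2S}=\ov{\vt U'-\vt^{-1}U}+Q$, and the lemma follows on collecting terms.
\end{proof}

The functions $X_1,\dots,X_4$ are analytic in the right half-plane, where distant layers are damped. The term $X_1$ contains the update we want, and the filter removes $X_2$. The terms $X_3$ and $X_4$ carry the error in the transmission through the upper layers. The only nonanalytic term is $Q$, and it is quadratic in the error.

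\subsection{The Error Profile}

The opacity on the band controls the interior of the true medium.

\begin{lemma}[Proof in Appendix~\ref{app:apriori}]\label{lem:apriori}
The true medium satisfies $\sum_j|r_j|^2\le C\log N$. For $0\le x\le H+1$ and $p\in\cR$,
\[
|A_x(p)|\le N^Ce^{CH\re p},\qquad 1-|U_x(p)|\ge N^{-C},\qquad 1-|D_x(p)|\ge N^{-C}.
\]
\end{lemma}

For $t\in[0,H+1]$ and $u,v>0$, define
\[
a(t):=H^{-1/2}+\sum_j|r_j|e^{-|t-t_j|},\qquad \Phi(t):=\int_0^ta^2,\qquad \Pi(t):=ue^{\beta t}+v\,a(t)e^{\beta\Phi(t)} .
\]
The first term of $\Pi$ describes a front, below which nothing is known yet. The second describes the errors that accumulate above the front. We have $a\le5$ and $a(t)\le e^{|t-x|}a(x)$. Lemma~\ref{lem:apriori} and the Cauchy--Schwarz inequality give $\Phi\le C\log N$. Consequently,
\begin{equation}\label{eq:Pi}
e^{\beta\Phi}\le N^{C\beta},\qquad \Pi\ge v/N,\qquad \Pi(t)\le e^{26\beta|t-x|}\Pi(x),\qquad \Pi(t)\le e^{x-t}\Pi(x)\ \text{ if }t\le x.
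\end{equation}

Call an estimate \emph{$\Pi$-close} if there is a partial pairing with the true interfaces such that each pair satisfies $|t-t'|\le\delta$ and $|r-r'|+|r||t-t'|\le\Pi(t)$, and each unpaired coefficient is bounded in modulus by $\Pi$ at its own depth.

\begin{proposition}[Proof in Section~\ref{sec:step}]\label{prop:step}
Suppose that
\begin{equation}\label{eq:uv}
\Lambda^{-3}\min(1,ue^{\beta(H+1)})\le v\le\Lambda^{-3},
\end{equation}
and that $\|z\|\le v/\Lambda$. If an estimate is $\Pi$-close, then the next estimate is $\Pi/2$-close.
\end{proposition}

Let $\eta$ be the largest error of a pair or of an unpaired interface. These errors never exceed $3$, so \eqref{eq:uv} implies
\begin{equation}\label{eq:eta}
\eta\le4\Lambda^3v .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every estimate has error at most one, so we may assume $\|z\|\le\Lambda^{-4}$. Put
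\[
u_n:=2^{-n},\qquad v_n:=\max\big(\Lambda\|z\|,\ \Lambda^{-3}\min(1,u_ne^{\beta(H+1)})\big),
\]
and let $\Pi_n$ be the corresponding profile. The empty medium is $\Pi_0$-close, because $\Pi_0\ge1$. Since $\Pi_{n+1}\ge\Pi_n/2$, the $n$th estimate is $\Pi_n$-close by induction. By \eqref{eq:eta}, its error is at most $4\Lambda^4\|z\|+2^{2-n}e^{\beta(H+1)}$. Undoing the modulation costs a factor of at most $2N$.
\end{proof}

\subsection{Comparing Media and Picking Interfaces}

We define $\log\vt$ by taking principal logarithms of the factors in \eqref{eq:A}.

\begin{lemma}[Proof in Appendix~\ref{app:compare}]\label{lem:compare}
Let an estimate be $\Pi$-close, and assume \eqref{eq:uv}. Then
\begin{equation}\label{eq:forward}
|R-R'|\le N^C\eta\ \text{ on }\cR,\qquad |R-R'|\le N^C(1+|p|)\eta/\re p\ \text{ for }0<\re p\le1 .
\end{equation}
Let $x\in[0,H]$ be at distance at least $2\delta$ from the estimated interfaces, and put $s:=ue^{\beta x}+\Lambda v$. The following bounds hold at depth $x$, where $\kappa_0\ge2$ depends only on $\rho$.
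\begin{enumerate}
\item[(a)] On $\cR$, $|\log\vt|\le C(1+|p|)s$ and $|\log\vt|+|U-U'|+|D-D'|\le N^C\eta$.
\item[(b)] For $p=i\omega$ with $|\omega|\le\Omega$, $|S|+|\vt-1|+|\vt U'-U|\le C(e^{C(1+|\omega|)s}-1)$.
\item[(c)] On $\re p=\kappa_0$, $|U|+|D|\le Ca(x)$, $|U-U'|\le C|p|\Pi(x)$, and
\[
|\log\vt|\le C|p|^2\big(ue^{\beta x}+\beta^{-1}ve^{\beta\Phi(x+0.1)}\big).
\]
\item[(d)] On $\re p=28\beta$, $|U-U'|+|D-D'|\le e^{C\beta}|p|\Pi(x)$.
\end{enumerate}
\end{lemma}

The numbers $m_l(y)$ estimate the local moments $\mu_l(y):=\sum_jr_j(t_j-y)^l\chi(t_j-y)$. Write $\xi(y):=|m_0(y)-\mu_0(y)|+|m_1(y)-\mu_1(y)|$.

\begin{lemma}[Proof in Appendix~\ref{app:pick}]\label{lem:pick}
The output of Step 3 is $\widetilde\Pi$-close, where $\widetilde\Pi(t):=801\min(1,\max_{|y-t|\le0.1}\xi(y))$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:step}: Contraction of the Profile}\label{sec:step}

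We must show that $\widetilde\Pi(t)\le\Pi(t)/2$. This is immediate if $ue^{\beta t}\ge1602$. Otherwise, fix a grid point $y$ with $|y-t|\le0.1$. It suffices to prove that $\xi(y)=o(1)\Pi(t)$.

The reference depth $x$ satisfies $0.4\le t-x\le0.62$. For large $\beta$ this gives $ue^{\beta x}\le e^{-\beta/4}$ and $s\le2e^{-\beta/4}=o(1)M^{-2}$.

\paragraph{The filter.} Write $q$ for either $q_l$. It is the transform of a smooth real function supported in $(0.4,0.6)$, so for every $n$
\begin{equation}\label{eq:q}
|q(p)|\le C_n(1+|p|)^{-n}\max(e^{0.4\re p},e^{0.6\re p}).
\end{equation}
For $p=\kappa+i\omega$ with $0\le\kappa\le M$, we have $\re\cos(p/M)\ge\frac12\cosh(\omega/M)$. Hence
\begin{equation}\label{eq:W}
|W(p)|\le\exp\big(-\tfrac14e^{|\omega|/M-M}\big),\qquad |W(p)-1|\le2e^{-M/2}\ \text{ if }|\omega|\le M^2/2 .
\end{equation}
The first bound implies $|W|e^{|\omega|/M^2}\le e^2$. Since $s=o(1)M^{-2}$, for each fixed $C$ and large $\beta$,
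\begin{equation}\label{eq:absorb}
|W(p)|e^{C(1+|p|)s}\le e^3\quad\text{on }\cR .
\end{equation}

Define
\[
\cJ^\pm(X):=\frac1{2\pi}\int_{-\Omega}^\Omega q(\pm i\omega)W(i\omega)X(i\omega)\,d\omega,\qquad
\langle X\rangle^\pm:=\frac1{2\pi i}\int_{\re p=\kappa}q(\pm p)X(p)\,dp .
\]
If $X$ is bounded and analytic on $\re p\ge1$, then $\langle X\rangle^\pm$ does not depend on $\kappa\ge1$. Letting $\kappa\to\infty$ shows that $\langle X\rangle^-=0$.

If $(t_j,r_j)$ is the first true interface below $x$, separation gives $F=r_je^{-p(t_j-x)}+O(e^{-\re p})$. If there is no such interface, then $F=0$. In either case the same limit gives $\langle F\rangle^+=\mu_l(y)$. In other words, no multiple arrives within the support of the filter. By \eqref{eq:m} and Lemma~\ref{lem:identity},
\begin{equation}\label{eq:decomp}
m_l-\mu_l=\big(\cJ^+(X_1)-\langle X_1\rangle^+\big)+\ov{\cJ^-(X_2)-\langle X_2\rangle^-}+\cJ^+(X_3)+\ov{\cJ^-(X_4)}+\cJ^+(Q)+\nu,
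\end{equation}
where $\nu:=\cJ^+\big((A')^2z+\ov{(B')^2z}\big)$.

\paragraph{Moving the contour.} Suppose that $X$ is analytic and $|X|\le N^{C'}e^{C'\Omega}v$ on $\cR\cap\{\re p\le\kappa\}$, where $\kappa\le M$. We move the segment of integration in $\cJ^\pm(X)$ to $\re p=\kappa$. By \eqref{eq:q} and \eqref{eq:W}, the two horizontal sides contribute at most
\begin{equation}\label{eq:side}
CMe^M\exp\big(-\tfrac14e^{\Omega/M-M}\big)N^{C'}e^{C'\Omega}v\le v/\Lambda=o(1)\Pi(t),
\end{equation}
provided $C_*$ is large in terms of $C'$ and $\beta$. This is the only use of the factor $\log\log N$.

The functions $X_1,\dots,X_4$ satisfy such a bound. Indeed, on the left side of $\cR$, Lemmas~\ref{lem:apriori} and~\ref{lem:compare}(a) give $1-|U'|^2=|\vt A|^{-2}\ge N^{-C}e^{-C\Omega}$. That side has harmonic measure at least $1/4$ in the half-plane, seen from any point of $\cR$. Since $|U'|$ is subharmonic, $1-|U'|\ge N^{-C}e^{-C\Omega}$ throughout $\cR$. We also have
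\begin{equation}\label{eq:X1}
X_1=\frac{D-D'+DD'(U-U')}{(1-UD)(1-U'D')} .
\end{equation}
Together with Lemma~\ref{lem:compare}(a), these give $|X_i|\le N^Ce^{C\Omega}\eta$ on $\cR$ for $i=1,\dots,4$. Now apply \eqref{eq:eta}.

\paragraph{The terms $X_1$ and $X_2$.} Move to $\re p=28\beta$. On this whole line, \eqref{eq:X1} and Lemma~\ref{lem:compare}(d) give $|X_1|+|X_2|\le e^{C\beta}|p|\Pi(x)$. Split the integrals at $|\omega|=M^2/2$, and use \eqref{eq:Pi}, \eqref{eq:q} and \eqref{eq:W}. Apart from \eqref{eq:side}, the first two terms of \eqref{eq:decomp} are at most
\[
e^{C\beta}\big(e^{-M/2}+C_nM^{-n}\big)\Pi(t)
\]
for every $n$, with $C$ independent of $n$. Fixing $n>10C$ makes this $o(1)\Pi(t)$.

\paragraph{The terms $X_3$ and $X_4$.} Move to $\re p=\kappa_0$. Since $ve^{\beta\Phi}\le1$, Lemma~\ref{lem:compare}(c) gives $|F|+|U|+|U'|\le C|p|(a(x)+ue^{\beta x})$. We use $|e^w-1|\le|w|e^{|w|}$, bounding the first factor by (c) and the second by (a). This yields
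\[
|X_3|+|X_4|\le C|p|^3e^{C(1+|p|)s}\big(ue^{\beta x}+\beta^{-1}v\,a(x)e^{\beta\Phi(x+0.1)}\big).
\]
By \eqref{eq:q}, \eqref{eq:absorb} and $t\ge x+0.4$, the integrals are at most $C(e^{-0.4\beta}+\beta^{-1})\Pi(t)=o(1)\Pi(t)$.

\paragraph{The quadratic term and the noise.} These stay on the imaginary axis. Lemma~\ref{lem:compare}(b), \eqref{eq:q} and \eqref{eq:absorb} give
\[
|\cJ^+(Q)|\le Cs^2\le Ce^{-\beta/4}ue^{\beta x}+Cv/\Lambda=o(1)\Pi(t).
\]
Finally, $|B'|\le|A'|=|\vt A|\le N^Ce^{C(1+|\omega|)s}$. By \eqref{eq:absorb} and the Cauchy--Schwarz inequality,
\[
|\nu|\le N^C\|z\|\le N^Cv/\Lambda=o(1)\Pi(t).
\]
All terms of \eqref{eq:decomp} are now bounded, which proves the proposition.\qed

\section{Proof of the Sampling Theorem (Theorem~\ref{thm:sampling})}\label{sec:sampling}

We keep $\Delta=1$ and the value of $\beta$, and now allow constants to depend on $\sigma$. In this section $p$ is the variable before demodulation. The rectangle $\cR$ is then translated by $i\omega_0$, which affects \eqref{eq:forward} only by a power of $N$. The transform $\widehat K$ is a constant multiple of $e^{\sigma^2p^2/2}$ or of $p^2e^{\sigma^2p^2/2}$. By the restriction on $I$, we have $|\widehat K|\ge N^{-C}$ on $\cR_0:=\cR\cap\{\re p\le1/2\}$.

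Consider a $\Pi$-close estimate, with \eqref{eq:uv} in force, and let $f:=\mathsf y-\mathsf y'$. Move the integral \eqref{eq:trace} to $\re p=\kappa$ and apply \eqref{eq:forward}. For all real $t$, all $m\ge0$ and all $\kappa\in(0,1]$,
\begin{equation}\label{eq:f}
|f^{(m)}(t)|\le N^C\eta\,\big(C\sqrt{m+1}\big)^m\,e^{\kappa t}/\kappa .
\end{equation}

\paragraph{Interpolation.} Let $m:=\lceil C_1\log N\rceil$, with $C_1$ large. After enlarging $h$ by a factor of at most two, divide $[-L,L]$ into blocks, each made of $2m$ cells of length $h$. In each block select one sample from every other cell. Let $g$ interpolate the measured residuals at these $m$ nodes by a polynomial of degree less than $m$. Set $g:=0$ outside $[-L,L]$.

The $i$th and $j$th nodes of a block are at least $h|i-j|$ apart. The Lebesgue constant is therefore at most $(4m)^{m-1}/(m-1)!\le C^m$. The Lagrange remainder formula and \eqref{eq:f}, with $\kappa=1/L$, give on $[-L,L]$
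\[
|g-f|\le C^m\zeta+N^CL\eta\,(Ch\sqrt m)^m\le C^m\zeta+N^CL\eta\,e^{-m},
\]
once $h\sqrt{\log N}$ is small enough in terms of $C_1$. We can now write $\widehat g/\widehat K=R-R'+z-\mathcal L$, where
\[
z:=\frac1{\widehat K}\int_{-\infty}^L(g-f)e^{-pt}dt,\qquad \mathcal L:=R-R'-\frac1{\widehat K}\int_{-\infty}^Lfe^{-pt}dt .
\]
For $t<-L$ we use \eqref{eq:f} with $\kappa=1$. This gives
\[
\|z\|\le N^CL^2\big(C^m\zeta+\eta e^{-m}+\eta e^{-L}\big).
\]
Choose first $L/(H+\log N)$ and then $C_1$ large. (Any samples beyond those needed for these choices are discarded.) By \eqref{eq:eta}, $\|z\|\le v/(2\Lambda)+N^{C_2}\zeta$ for a constant $C_2$.

\paragraph{The unrecorded tail.} The function $\mathcal L$ need not be small, since the medium can ring for a long time. It is harmless because it arrives late. For $0<\re p\le1/2$ it equals $\widehat K^{-1}\int_L^\infty fe^{-pt}dt$. When $\re p\ge1/L$, we bound this integral by \eqref{eq:f} with $\kappa=\re p/2$. When $\re p\le1/L$, we use the definition of $\mathcal L$ together with \eqref{eq:forward} and \eqref{eq:f}. In both cases,
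\[
|\mathcal L(p)|\le N^CL^2\eta\,e^{-L\re p/2}\quad\text{on }\cR_0 .
\]

The tail adds the terms $-\cJ^+((A')^2\mathcal L)-\ov{\cJ^-((B')^2\mathcal L)}$ to \eqref{eq:decomp}. At the depths considered in Section~\ref{sec:step}, $|B'|\le|\vt A|\le N^Ce^{CH\re p}$ on $\cR_0$, because $\Omega\le\sqrt{\log N}$. If $L/H$ is large, both $(A')^2\mathcal L$ and $(B')^2\mathcal L$ are at most $N^CL^2\eta\,e^{-L\re p/4}$ in modulus. Move the contour to $\re p=1/2$ by \eqref{eq:side}. The added terms are then at most $Cv/\Lambda$, provided $L/\log N$ is large.

Proposition~\ref{prop:step} therefore holds for the sampled algorithm whenever $v\ge2\Lambda N^{C_2}\zeta$. The induction that proves Theorem~\ref{thm:main} applies with $2N^{C_2}\zeta$ in place of $\|z\|$.\qed

\section{Conclusions and Directions for Future Research}\label{sec:concl}

Separated interfaces can be recovered from band-limited data in the presence of all multiple reflections. No starting model is required, and the conditioning is polynomial in the depth and the opacity. We have not computed the constants, which are large, and we have not tested the algorithm numerically. The following problems remain open.
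\begin{itemize}
\item Deciding whether the factor $\log\log N$ is necessary for polynomial stability.
\item Finding the best exponent of the opacity in the error bound.
\item Reducing the sampling requirement to two samples per interface, as in the linear model.
\item Treating outliers, an unknown pulse, absorption and laterally varying media.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:apriori}: Bounds on the True Medium}\label{app:apriori}

The first step adapts an argument from the theory of orthogonal polynomials \cite{Kh}. By \eqref{eq:flux}, on $I$ we have
\[
\Gamma^{-1}|A_x|^2\le\frac{1-|D_x|^2}{|1-U_xD_x|^2}\le\re\frac{1+U_xD_x}{1-U_xD_x}.
\]
The right side is bounded, positive and harmonic in the right half-plane, and it is at most $3$ at $p=\Omega$. The Poisson formula gives $\int_I|A_x|^2d\omega\le15\pi\Omega\Gamma$.

The function $A_x$ is entire and satisfies $|A_x(p)|\le e^{CH(1+|p|)}$. By Cauchy's estimate on $|p|=4\Omega$, its Taylor polynomial of degree $n=\lceil CN^2\rceil$ approximates it to within $1$ on $I$. Expansion in Legendre polynomials shows that the maximum modulus of a polynomial of degree $n$ on an interval is at most $n+1$ times its root mean square. Since $|A_x|\ge1$ on the axis,
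\begin{equation}\label{eq:nik}
\max_I|A_x|^2\le\frac{Cn^2}{|I|}\int_I|A_x|^2d\omega .
\end{equation}
Thus $|A_x|\le N^C$ on $I$.

The bounded harmonic function $\log|e^{-px/2}A_x|$ is at most $C\log N$ on $I$ and at most $CH$ on the rest of the axis. From $p\in\cR$, the rest of the axis has harmonic measure at most $\re p/\Omega$. This proves the bound on $A_x$.

On $I$, \eqref{eq:flux} gives $1-|U_x|^2=|A_x|^{-2}$ and
\[
1-|D_x|^2\ge\Gamma^{-1}(|A_x|-|B_x|)^2\ge(4\Gamma|A_x|^2)^{-1}.
\]
Both $|U_x|$ and $|D_x|$ are subharmonic and at most one, and $I$ has harmonic measure at least $1/4$ from $\cR$. The two lower bounds follow.

It remains to bound the coefficients. Selberg's minorant \cite{Va} is a real integrable function $\varphi\le\mathbf 1_I$ with spectrum in $[-1,1]$ and integral $|I|-2\pi$. By \eqref{eq:A}, on the axis $\log|A_H|=c_0+\re\psi$, where
\[
c_0:=-\tfrac12\sum_j\log(1-|r_j|^2),\qquad \psi:=\sum_j\log(1-r_jU_{t_j-}).
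\]
Separation gives $|U_{t_j-}|\le e^{-\re p}$, so $e^p\psi$ is bounded in the right half-plane. The function $\varphi(\omega)e^{-i\omega}$ belongs to the Hardy space $H^1$ of that half-plane. Hence $\int\varphi\psi\,d\omega=0$. Since $\log|A_H|=-\frac12\log(1-|R|^2)\ge0$,
\[
(|I|-2\pi)c_0=\int\varphi\log|A_H|\,d\omega\le\tfrac12|I|\log\Gamma .
\]
We conclude that $\sum|r_j|^2\le2c_0\le C\log N$.\qed

\section{Proof of Lemma~\ref{lem:compare}: Comparing Two Media}\label{app:compare}

Pair each unpaired interface with an interface of coefficient zero, inserted at the same depth in the other medium. Index the pairs by $j$, and put
\[
\epsilon_j:=|r_j-r_j'|+|r_j||t_j-t_j'|\le\min(\eta,\Pi(t_j)).
\]
Call the interval $[b_j,c_j]$ between $t_j$ and $t_j'$ a site. Both original media have separation greater than $6\delta$, so the sites are disjoint. The only exception is that two one-point sites may coincide, and these can be listed in either order. There are at most $C$ sites per unit length, and none contains $x$ in its interior.

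\paragraph{Propagation of errors.} Crossing a site upward transforms $D$ by
\[
w\mapsto\frac{re^{-p(t-b)}+e^{-p(c-b)}w}{1+\bar re^{-p(c-t)}w}.
\]
For $\re p\ge0$ and $|w|\le1$, the maps of the two media differ by at most $C(1+|p|)\epsilon_j$.

Let $\Psi$ be the map that propagates $D$ over a distance $d$ in the estimated medium. By the chain rule, its Lipschitz constant is at most $Ce^{(C_0-\re p)d}$, where $C_0=C_0(\rho)$. Since $\Psi$ maps the disk into itself, the Schwarz--Pick lemma also gives
\[
|\Psi(w_1)-\Psi(w_2)|\le\frac{2|w_1-w_2|}{1-|w_2|}.
\]
Replace the true sites by the estimated ones, one at a time, beginning with the site nearest to $x$. At each replacement $w_2$ is a value of $D$ for the true medium. Summing the differences gives
\begin{equation}\label{eq:prop}
|D_x-D_x'|\le C(1+|p|)\sum_{j\text{ below }x}\epsilon_j\min\big(e^{(C_0-\re p)d_j},\gamma^{-1}\big).
\end{equation}
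Here $d_j$ is the distance from $x$ to the site, and $\gamma:=\inf_t(1-|D_t(p)|)$. The same argument applies to $U$, with the sites above $x$. Both bounds also hold at the ends of sites.

Since $R=D_0$, Lemma~\ref{lem:apriori} gives the first part of \eqref{eq:forward}. For the second part, note that $|D|\le e^{-\re p}$ immediately below each original true interface, and that $1-|f_r(w)|\ge(1-|w|)/C$. Thus $\gamma\ge\re p/C$ when $\re p\le1$.

Taking logarithms in \eqref{eq:A}, and using $U_{t_j-}=e^{-p(t_j-b_j)}U_{b_j-}$, we also obtain
\begin{equation}\label{eq:logtheta}
|\log\vt|\le C\sum_{j\text{ above }x}\Big((1+|p|)\,\epsilon_j\big(|r_j|+|r_j'|+|U_{b_j-}|\big)+|r_j'|\,|U_{b_j-}-U'_{b_j-}|\Big).
\end{equation}

\paragraph{Part (a).} On $\cR$ we have $\gamma^{-1}\le N^C$. Inserting $\epsilon_j\le\eta$ in \eqref{eq:prop} and \eqref{eq:logtheta} gives the second bound. For the first bound, insert $\epsilon_j\le\Pi(t_j)$. Use the first entry of the minimum for the term $ue^{\beta t_j}$, and the second entry for the other term of $\Pi$. For $\beta\ge C_0+1$,
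\[
|U_{b_j-}-U'_{b_j-}|\le C(1+|p|)\big(ue^{\beta t_j}+N^{C\beta}v\big).
\]
Now sum in \eqref{eq:logtheta}, and use $N^{C\beta}\le\Lambda$.

\paragraph{Part (b).} Let $g_j$ and $g_j'$ be the transfer matrices across site $j$. Let $T_j$ be the true transfer matrix from the bottom of that site to $x$. Then
\[
V:=G_x^{-1}G_x'=\prod_{j\text{ above }x}T_j^{-1}(g_j^{-1}g_j')T_j,
\]
with the factors in order of depth. On the axis, $\|g_j^{-1}g_j'-\mathrm{Id}\|\le C(1+|\omega|)\epsilon_j$. After enlarging $C_0$, we also have
\[
\|T_j\|\,\|T_j^{-1}\|\le C\min(e^{C_0d_j},N^C).
\]
The second entry comes from Lemma~\ref{lem:apriori}, because $T_j$ is a quotient of two matrices $G$, and $\|G^{\pm1}\|\le2|A|$. Summing as in (a) gives $\|V-\mathrm{Id}\|\le e^{C(1+|\omega|)s}-1$. The claim follows from
\[
S=-V_{12},\qquad \vt=V_{22}-UV_{12},\qquad \vt U'=UV_{11}-V_{21}.
\]

\paragraph{Part (c).} Set $\kappa_0:=C_0+2$. The inequality $|f_r(w)|\le|r|+|w|$ gives $|U_t|+|D_t|\le Ca(t)$ at every depth. The bound $|U_x-U_x'|\le C|p|\Pi(x)$ follows from \eqref{eq:prop} and the last inequality of \eqref{eq:Pi}, and it also holds at the ends of sites.

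Insert these bounds and $|r_j'|\le a(t_j)+\min(3,\Pi(t_j))$ in \eqref{eq:logtheta}. Since $ve^{\beta\Phi}\le1$,
\[
|\log\vt|\le C|p|^2\sum_{j\text{ above }x}\big(ue^{\beta t_j}+v\,a(t_j)^2e^{\beta\Phi(t_j)}\big).
\]
The first terms add up to at most $Cue^{\beta x}$. For the others,
\[
\sum_{j\text{ above }x}a(t_j)^2e^{\beta\Phi(t_j)}\le C\int_0^{x+0.1}a^2e^{\beta\Phi}\le C\beta^{-1}e^{\beta\Phi(x+0.1)} .
\]

\paragraph{Part (d).} In \eqref{eq:prop}, use $\epsilon_j\le e^{26\beta(d_j+\delta)}\Pi(x)$ and $28\beta\ge C_0+27\beta$.\qed

\section{Proof of Lemma~\ref{lem:pick}: Picking the Interfaces}\label{app:pick}

For a true interface $(t,r)$, let $\xi_t:=\max_{|y-t|\le14\delta}\xi(y)$. Call the interface strong if $|r|>4\xi_t/\delta=800\,\xi_t$.

Suppose that it is strong. If $|y-t|\le4\delta$, then $\mu_1(y)=(t-y)\mu_0(y)$. If in addition $|m_0(y)|\ge|r|/2$, then
\begin{equation}\label{eq:centroid}
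|y+d(y)-t|\le\frac{|m_1-(t-y)m_0|}{|m_0|}\le\frac{2\xi_t}{|r|}<\frac\delta2 .
\end{equation}
A grid point within $\delta$ of $t$ has $|m_0|\ge|r|-\xi_t$, so it is a candidate. Let $y^*$ be the best candidate within $4\delta$ of $t$. A grid point that is within $10\delta$ of $y^*$ but not within $4\delta$ of $t$ has $|m_0|\le\xi_t$. Therefore $y^*$ is kept, and it eliminates every other candidate within $4\delta$ of $t$.

By \eqref{eq:centroid}, $|y^*-t|<3\delta$, so $\mu_0(y^*)=r$. The resulting interface satisfies $|t-t'|\le\delta$ and $|r-r'|+|r||t-t'|\le3\xi_t$. We pair it with $(t,r)$.

An unpaired true interface has $|r|\le800\,\xi_t$. An unpaired kept point $y$ has no strong interface within $4\delta$. If it has no true interface within that distance, then $|m_0(y)|\le\xi(y)$. If it has one at $t$, then $|m_0(y)|\le801\,\xi_t$. In each case the grid points involved lie within $20\delta=0.1$ of the interface being bounded. Since no error exceeds $3$, the lemma follows.\qed

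\section{Proofs of Propositions~\ref{prop:random} and~\ref{prop:lower}}\label{app:random}

We take $\Delta=1$.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
By \eqref{eq:A}, interface $j$ multiplies $|A|^2$ by $|1-r_jU_{t_j-}|^2/(1-r_j^2)$. The function $U_{t_j-}$ depends only on the earlier signs, so this factor has conditional mean at most $(1+r_j^2)/(1-r_j^2)$. Hence $\mathbb E|A_H(i\omega)|^2\le\exp(C\sum r_j^2)$.

Apply Markov's inequality to the average over $I$, and then \eqref{eq:nik}. The degree $n$ needed there is at most $C(16+H+\max_I|\omega|)^2$, regardless of the opacity. Since $\Gamma=\max_I|A_H|^2$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $t_1=1$. For $j\le k$, choose $r_j=\pm\rho$ and $\ell_j:=t_{j+1}-t_j\in[1,2]$ independently and uniformly. The two responses are $e^{-i\omega}\Psi(\pm\rho)$, where
\[
\Psi:=\psi_1\circ\dots\circ\psi_k,\qquad \psi_j(w):=f_{r_j}(e^{-i\omega\ell_j}w).
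\]
For $|w|\le1$, the mean of $\log|\partial_w\psi_j|$ over the sign is
\[
\log(1-\rho^2)-\log|1-\rho^2e^{-2i\omega\ell_j}w^2|\le0 .
\]
For $\omega\ge1$, we have $\re(e^{-2i\omega\ell_j}w^2)\le\cos(1/2)$ with probability at least $1/2$. The full mean is therefore bounded above by a negative constant.

Since $\log|\partial_w\psi_j|$ is bounded, there are $\alpha\in(0,1]$ and $c>0$ such that $\mathbb E|\partial_w\psi_j|^\alpha\le e^{-2c}$, uniformly in $w$ and $\omega$. Independence gives $\mathbb E|\partial_w\Psi|^\alpha\le e^{-2ck}$.

Because $\Psi$ is a M\"obius map of the disk,
\[
\tfrac12|\Psi(\rho)-\Psi(-\rho)|=\rho\,|\partial_w\Psi(\rho)\,\partial_w\Psi(-\rho)|^{1/2}\le1 .
\]
The square of this quantity is at most its $\alpha$th power, whose mean is at most $e^{-2ck}$ by the Cauchy--Schwarz inequality. Integrating over $I$ shows that some realization satisfies the stated bound. By \eqref{eq:A}, both opacities are at most $((1+\rho)/(1-\rho))^{k+1}$, which is at most $e^{k/c}$ after decreasing $c$.
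\end{proof}

\end{document}
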